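# The Last Iterate of Q-Learning with Functional Noise: When Composition Is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Hegde protect the reward function in Q-learning by perturbing the value function with a Gaussian process in each of $T$ iterations. They calibrate the noise by composition, so it grows as $\sqrt T$. Since the Bellman update is a contraction and only the last iterate is released, one expects this growth to be removable. We study this question for exact updates in function space.

If the transition kernel maps bounded functions into the reproducing kernel Hilbert space of the noise, the privacy cost is bounded in $T$. For every other atomless Lipschitz kernel, at learning rates up to $1/2$, the last iterate costs as much as $T-O(1)$ published iterates. The same lower bound holds for all continuous, nonconstant deterministic dynamics. When queries are confined to a grid of spacing $1/N$, the worst-case cost is that of $(1+o(1))\min\{T,\ln N/\ln(1/\kappa)\}$ iterates, where $\kappa$ is the contraction factor. Finally, an example with constant rewards incurs at least a fraction $2/\pi$ of the composition cost.

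## 1 Introduction

A value function can disclose the rewards on which it was trained. On a continuous state space it can be queried arbitrarily often, so independent noise on each answer does not protect it. Wang and Hegde [WH19] address this with functional noise: every iteration perturbs the value function by a Gaussian process path, using the mechanism of [HRW13]. Their noise level does not depend on the number of queries. It does grow as the square root of the number of iterations, because the analysis charges for each iterate as if it were published.

This charge looks wasteful. The intermediate iterates are hidden, and the Bellman update forgets them geometrically fast. For noisy gradient descent, the same two facts give a privacy loss that stays bounded however long one trains.

We show that the corresponding statement for functional noise depends on the transition kernel in an all-or-nothing way. Smoothing kernels give a bounded loss. For two broad classes of other kernels, hiding the iterates saves only an additive constant number of them (Theorem 5). Limiting the resolution of the queries always helps, and we find the worst-case gain with its leading constant (Theorem 8). The leak persists when all rewards are constant. In that example it is caused by the intermediate noise, and it disappears when that noise is deleted (Theorem 9).

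We work with exact updates in function space. This retains the step on which the composition argument of [WH19] rests, namely that each noisy function is the input to the next update. It omits sampling and the neural network, and we make no claim about a particular architecture.

**Related Works.** Privacy amplification by iteration is due to [FMTT18]. Bounds that converge with the number of iterations appear in [CYS21, AT22], and in [CL25] for nonconvex losses with Hölder gradients on bounded domains. These arguments control the update in the norm that governs the noise. The Bellman update contracts in a much weaker norm. Our upper bound adapts the coupling of [AT22], and the lower bounds are our main contribution.

The closest negative result is that of Annamalai [Ann24], who designs a nonconvex loss that writes the running likelihood ratio into the leading digits of the iterate. That update is not a contraction. Ours is the ordinary Bellman update of a given environment, and it is a strict contraction. A negative result for contractions, concerning the average of the iterates, is in [FKT20]. Reward privacy in finite state spaces is studied in [PHPG22, BHF+23].

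Three ideas are borrowed from other fields. Recovering the past from the local oscillation of a path is known for delay equations with multiplicative noise [Sch05, HMS11]. The oscillating rewards in Appendices B and D are a form of dithering [GS93]. The constant $2/\pi$ comes from the arcsine law for clipped noise [VM66].

## 2 Preliminaries

### 2.1 Markov Decision Process and Reinforcement Learning

The state space is $[0,1]$, there are $m\ge2$ actions, and the discount is $\gamma\in(0,1)$. The transition kernel acts on bounded Borel functions by
$$(Pf)(s,a)=(P_af)(s)=\int f(x)\,P(dx\mid s,a).$$
For a learning rate $\alpha\in(0,1)$, put $\rho=1-\alpha$, $\kappa=\rho+\alpha\gamma$, and
$$F(Q)=\rho Q+\alpha\gamma P\big(\max_aQ(\cdot,a)\big).$$
The map $F$ is monotone, positively homogeneous, and a $\kappa$-contraction in $\|\cdot\|_\infty$.

As in [WH19], let $K(x,y)=e^{-\beta|x-y|}$. Its reproducing kernel Hilbert space $\mathcal H$ has norm
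$$\|f\|_{\mathcal H}^2=\frac{f(0)^2+f(1)^2}{2}+\frac1{2\beta}\int_0^1(f'^2+\beta^2f^2),$$
and $\|f\|_\infty\le\|f\|_{\mathcal H}$. For functions of $(s,a)$ we sum the squared norms over $a$.

We call $P$:

- *weakly continuous* if it maps continuous functions to continuous functions;
- *Lipschitz* if it maps Lipschitz functions to Lipschitz functions;
- *$\Lambda$-smoothing* if $\|Pf\|_{\mathcal H}\le\Lambda\|f\|_\infty$ for all bounded Borel $f$, and *smoothing* if this holds for some $\Lambda<\infty$.

Lipschitz kernels are weakly continuous, and taking $f=1$ shows $\Lambda\ge1$. A state $x$ is an *atom* if $P(\{x\}\mid s,a)>0$ for some $(s,a)$.

### 2.2 Differential Privacy

Fix $\epsilon\ge0$. Random functions carry the cylinder $\sigma$-field.

**Definition 1.** Let $\delta_\epsilon(A,B)$ be the least $\delta$ such that $\mathbb P(A\in E)\le e^\epsilon\mathbb P(B\in E)+\delta$ for all events $E$, and likewise with $A$ and $B$ exchanged. Put $\Psi(\mu)=\delta_\epsilon(\mathcal N(0,1),\mathcal N(\mu,1))$.

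The function $\Psi$ is continuous and increases strictly from $0$ to $1$. Let $g_t(\cdot,a)$ be independent centered continuous Gaussian processes with covariance $\sigma^2K$. The next statement combines the Cameron–Martin theorem with adaptive composition for Gaussian differential privacy.

**Proposition 2** ([HRW13, DRS22]). *If $y_t=g_t+u_t(y_1,\dots,y_{t-1})$ and $\|u_t\|_{\mathcal H}\le d_t$ for constants $d_t$, then*
$$\delta_\epsilon\big((y_t)_t,(g_t)_t\big)\le\Psi\Big(\sqrt{\textstyle\sum_td_t^2}\,\big/\sigma\Big).$$
*Equality holds for deterministic shifts of norm $d_t$.*

**Lemma 3.** *Post-processing does not increase $\delta_\epsilon$. For random functions, $\delta_\epsilon$ is the supremum over finite-dimensional marginals, and it is lower semicontinuous under weak convergence of these marginals.*

*Proof.* The first claim is immediate. The second holds because cylinder sets form a generating algebra. For the third, on $\mathbb R^d$ the indicators in Definition 1 can be replaced by continuous functions with values in $[0,1]$. ∎

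## 3 Privacy of the Last Iterate

### 3.1 The Algorithm

Starting from a public $Q_0$, the algorithm computes
$$Q_t=F(Q_{t-1})+\alpha r+g_t,\qquad t=1,\dots,T,\tag{1}$$
and releases $Q_T$. Our $T$ counts updates and corresponds to $T/B$ in [WH19].

Rewards $r,r'$ are neighbors if $\|r-r'\|_{\mathcal H}\le\Delta$. For $\Delta=1$ they are also neighbors in the sup-norm sense of [WH19], so our lower bounds apply to that relation too.

**Definition 4.** The *effective number of iterations* $\tau$ is defined by
$$\sup\delta_\epsilon(Q_T,Q_T')=\Psi(\alpha\Delta\sqrt\tau/\sigma).$$
Here $Q_T'$ is the output under $r'$, and the supremum is over bounded Borel $Q_0$ and neighbors $r,r'$. Define $\tau_N$ in the same way for the output restricted to the states $\{0,1/N,\dots,1\}$.

By dominated convergence and Lemma 3, the supremum is unchanged if $Q_0$ and $r$ must be smooth. Composition gives $\tau\le T$, and the question is how much smaller $\tau$ is.

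**Insight into the lower bounds.** The maximum in $F$ lets nearby states process almost the same noise differently. Their difference then records the noisy values of one earlier iteration. The record shrinks geometrically, but later noise cannot conceal it if it is rough enough.

### 3.2 Upper and Lower Bounds

**Dependence on the transition kernel.**

**Theorem 5.** *The following bounds hold for all $T,\epsilon,\sigma,\Delta,\beta$.*

*(i) If $P$ is $\Lambda$-smoothing, then*
$$\tau\le\frac{\ln(\Lambda/(1-\kappa))}{\ln(1/\kappa)}+4.\tag{2}$$

*(ii) Suppose that either*

- *(a) $P$ is weakly continuous and has uncountably many atoms, or*
- *(b) $P$ is Lipschitz, has no atoms, is not smoothing, and $\alpha\le1/2$.*

*Then*
$$\tau\ge T-1-\frac{2}{\alpha(1-\gamma)^3}.$$

For atomless Lipschitz kernels and $\alpha\le1/2$, smoothing is therefore necessary and sufficient for a bounded privacy loss, and no intermediate growth rate occurs. Case (a) contains all continuous deterministic dynamics in which the next state under some action depends on the current state.

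Two lemmas support the theorem. The first is proved in Appendix B.

**Lemma 6.** *Inequality (2) holds for $\Lambda$-smoothing kernels. For every kernel, it holds with $\tau_N$ in place of $\tau$ and $\Lambda^2=m(1+\beta/2+2N^2/\beta)$.*

The second lemma extracts a whole time series from the last iterate. Let $LQ=\rho Q+\alpha\gamma P(Q(\cdot,1))$. For $\theta\in\{0,1\}$ and $h\in\mathcal H^m$, define
$$G_0=0,\qquad G_t=LG_{t-1}+\alpha\theta h+g_t,\qquad X_t=G_t(\cdot,2)-G_t(\cdot,1).$$

**Lemma 7.** *Assume (a) or (b), and let $n=T-1\ge1$. There is a state $x_*$ such that, whenever $\|h\|_{\mathcal H}\le\Delta$, the laws of $(X_1(x_*),\dots,X_n(x_*))$ under $\theta=0$ and $\theta=1$ satisfy $\delta_\epsilon\le\Psi(\alpha\Delta\sqrt\tau/\sigma)$.*

The proof is in Appendix A.

*Proof of Theorem 5.* Part (i) is Lemma 6. For (ii), we may assume $T\ge2$. Let $\ell(Q)=Q(x_*,2)-Q(x_*,1)$ and $\ell_j=\sum_{i=0}^j\ell\circ L^i$ for $0\le j\le\infty$. Each $\ell_j$ is integration against a finite signed measure. Let $k_j\in\mathcal H^m$ be its representer, so that $\ell_j(g_t)\sim\mathcal N(0,\sigma^2\|k_j\|_{\mathcal H}^2)$.

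Since $L$ is a $\kappa$-contraction in the sup norm,
$$\|k_j-k_\infty\|_{\mathcal H}\le\frac{2\kappa^{j+1}}{1-\kappa}.$$
On functions supported on action 2, $L$ is multiplication by $\rho$. Hence $k_\infty(\cdot,2)=K(\cdot,x_*)/\alpha$, and $v:=\|k_\infty\|_{\mathcal H}\ge1/\alpha$.

Choose $h=\Delta k_\infty/v$. The statistic
$$\sum_{t=1}^nX_t(x_*)=\sum_{t=1}^n\ell_{n-t}(\alpha\theta h+g_t)$$
is Gaussian with mean $\theta\alpha\Delta va$ and variance $\sigma^2v^2b$, where
$$a=v^{-2}\sum_{j<n}\langle k_j,k_\infty\rangle,\qquad b=v^{-2}\sum_{j<n}\|k_j\|_{\mathcal H}^2.$$
Lemma 7 and the strict monotonicity of $\Psi$ give
$$\tau\ge\frac{a^2}b\ge2a-b=n-v^{-2}\sum_{j<n}\|k_j-k_\infty\|_{\mathcal H}^2\ge n-\frac{4\alpha^2\kappa^2}{(1-\kappa)^3(1+\kappa)}.$$
Finally, $\kappa^2/(1+\kappa)\le1/2$ and $1-\kappa=\alpha(1-\gamma)$. ∎

**Finite resolution.** The remaining results use two environments with two actions. Under either action, the agent stays at $s$ with probability $p(s)$ and otherwise moves to $0$. The *idle* environment has $p\equiv1$, and the *restart* environment has $p(s)=s$.

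**Theorem 8.** *Fix $\alpha,\gamma,\beta,\epsilon,m$, and put $T_N=\min\{T,\ln N/\ln(1/\kappa)\}$. Every environment has $\tau_N\le T_N+O(1)$.*

*Conversely, let $N\to\infty$, and let $T,\Delta,\sigma$ vary so that $\alpha\Delta\sqrt{T_N}/\sigma\to\mu\in(0,\infty)$. Then the idle environment has $\tau_N/T_N\to1$, even if $Q_0=0$ is prescribed.*

Asymptotically, each bit of query precision exposes $1/\log_2(1/\kappa)$ further iterations. The idle environment restricted to the grid is a finite MDP, so the lower bound also applies to a tabular algorithm. The proof is in Appendix B.

**Constant rewards.** Theorem 5(ii) uses large rewards and initial values, and Theorem 8 uses oscillating rewards. Neither feature is needed for a leak of order $T$. Write $r_f$ for the reward with $r_f(\cdot,1)=f/\sqrt2$ and $r_f(\cdot,2)=-f/\sqrt2$.

**Theorem 9.** *In the restart environment, take $Q_0=0$, $r=0$ and $r'=r_c$, where $c=\Delta/\sqrt{1+\beta/2}$ is constant, so that $\|r'\|_{\mathcal H}=\Delta$. Fix $\alpha,\gamma,\beta$, and let $T\to\infty$ with $\alpha\Delta\sqrt T/\sigma\to\mu\in(0,\infty)$. Then*
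$$\liminf\delta_\epsilon(Q_T,Q_T')\ge\Psi(\mu\sqrt{c_\star}),$$
*where $c_\star=c_\star(\alpha,\beta)\ge2/\pi$. If $\alpha\le10^{-2}$ and $\beta\ge10^3$, then $c_\star\ge0.97$.*

*If instead $g_1,\dots,g_{T-1}$ are replaced by zero, then $\delta_\epsilon(Q_T,Q_T')\to0$.*

Composition gives the upper bound $\Psi(\mu)$. The values of $\alpha$ and $\beta$ in the experiments of [WH19] lie in the range where $c_\star\ge0.97$. The proof, in Appendix C, shows that $Q_T$ almost surely determines the greedy policy of every earlier iteration.

### 3.3 Discussion

**Other noise distributions.** Changing the kernel, the distribution, or the correlation across iterations does not repair the worst case. Put $\xi_t=(g_t(\cdot,1)-g_t(\cdot,2))/\sqrt2$. The following is proved in Appendix D.

**Proposition 10.** *In the restart environment with $Q_0=0$, let $(g_t)$ be any random sequence of continuous functions whose law does not depend on the reward. Let $h$ be continuous. The supremum, over polynomials $f$, of $\delta_\epsilon$ between the outputs under $r_f$ and $r_{f+h}$ is at least*
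$$\delta_\epsilon\big((\xi_t)_{t\le T},(\xi_t+\alpha h)_{t\le T}\big).$$

In particular, the restart environment has $\tau=T$ exactly.

**Reusing paths.** The algorithm of [WH19] may draw only $J$ paths per action and use each for a block of iterations. In (1), the output is then a function of $J$ noisy copies $\alpha r+g$ of the reward. Thus $\tau\le J$ in every environment, and Proposition 10 gives equality in the restart environment.

**Noise that is not stored.** In Algorithm 1 of [WH19], the path $\hat g_t$ enters the temporal-difference error but is not added to the stored function. With exact updates, this corresponds to (1) with $g_t=\hat g_t-\hat g_{t-1}$, where we take $\hat g_0=0$. The output is a function of the partial sums $t\alpha r+\hat g_t$.

With fresh paths, Propositions 2 and 10 give $\tau=\sum_{t\le T}t^2$ in the restart environment. The noise must then grow as $T^{3/2}$. If a path is reused in consecutive iterations, some $g_t$ vanishes and no guarantee with $\delta<1$ holds.

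## 4 Examples

Let $U$ be uniform on $[0,1]$.

**The environment of [WH19].** The next state is $s\pm U/4$, clipped to $[0,1]$. Each $P_af$ is $8\|f\|_\infty$-Lipschitz, so (2) holds with $\Lambda^2=2(1+\beta/2+32/\beta)$. If the step has fixed length $1/8$, case (a) gives $\tau=T-O(1)$. The same happens if the agent stays in place with any fixed positive probability.

**Two kernels with densities.** If the next state is $(s+U)/2$, the kernel is smoothing and $\tau=O(1)$. If it is $(s+U^2)/2$, the kernel is Lipschitz and atomless. It maps $e^{2i\omega x}$ to $e^{i\omega s}\int_0^1e^{i\omega u^2}du$, whose $\mathcal H$-norm grows as $\sqrt\omega$. Case (b) gives $\tau=T-O(1)$ for $\alpha\le1/2$.

## 5 Conclusion

For exact Bellman updates, the factor $\sqrt T$ in the calibration of functional noise can be removed when transitions are smoothing. It can be reduced to order $\sqrt{\ln N}$ when queries have resolution $1/N$. In cases (a) and (b), with unrestricted queries, not even its leading constant can be improved.

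Among Lipschitz kernels that are not smoothing, we leave open those with a nonempty countable set of atoms, and the atomless ones when $\alpha>1/2$. Sampled and parametrized updates also remain open.

## A Proof of Lemma 7

Call a random element *protected* if its laws under $\theta=0,1$ satisfy $\delta_\epsilon\le\Psi(\alpha\Delta\sqrt\tau/\sigma)$. By Lemma 3, post-processing and limits in probability preserve this property. In both cases $P$ is weakly continuous, so each $G_t$ is continuous.

### A.1 Switching the greedy action

Let $S_1,\dots,S_n$ be disjoint Borel sets, called *probes*. Put $U_t=S_1\cup\dots\cup S_t$, with $U_0=\emptyset$. Let $\pi_t$ choose action 2 on $U_t$ and action 1 elsewhere. Define
$$(\bar r,\bar Q_0)(s,a)=\begin{cases}(0,\ 0)&a=1,\\(1,\ 1-\rho^{1/2-i})&a=2,\ s\in S_i,\\(-1/(1-\gamma),\ -1)&\text{otherwise},\end{cases}$$
and let $\bar Q_t=F(\bar Q_{t-1})+\alpha\bar r$.

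Induction gives $\bar Q_t(\cdot,1)\ge0$ and $\bar Q_t\le1/(1-\gamma)$. It also gives $\bar Q_t\le-1$ on pairs of the third kind, so those pairs are never greedy. On the remaining pairs $\bar Q_1\ge\bar Q_0$, and by monotonicity $\bar Q_t$ is nondecreasing in $t$ there.

Call the probes *valid* if, for all $t\le n$, the policy $\pi_t$ is greedy for $\bar Q_t$ with a uniformly positive margin. Put
$$L_tQ=\rho Q+\alpha\gamma P\big(Q(\cdot,\pi_t(\cdot))\big),\qquad\tilde G_0=0,\qquad\tilde G_t=L_{t-1}\tilde G_{t-1}+\alpha\theta h+g_t.$$

*For valid probes, $\tilde G_T$ is protected.* To see this, run (1) from $R\bar Q_0$ with reward $R\bar r+\theta h$. Then
$$\|Q_t-R\bar Q_t\|_\infty\le\Gamma:=\sum_{u\le T}\|\alpha\theta h+g_u\|_\infty.$$
Once $R$ times the margin exceeds $2\Gamma$, the greedy policy of $Q_t$ is $\pi_t$ for all $t\le n$. Hence $Q_T-R\bar Q_T=\tilde G_T$, and we let $R\to\infty$.

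Let $W_t=\tilde G_t-G_t$ and $\tilde X_t=\tilde G_t(\cdot,2)-\tilde G_t(\cdot,1)$. Then $W_0=0$ and
$$W_{t+1}=L_tW_t+\alpha\gamma P(1_{U_t}X_t)=LW_t+\alpha\gamma P(1_{U_t}\tilde X_t).\tag{3}$$
It remains to choose valid probes for which $\tilde G_T$ determines $(X_t(x_*))_{t\le n}$ with arbitrarily small error.

### A.2 Case (a)

**Choice of probes.** By weak continuity, $\{(s,x):P(\{x\}\mid s,a_0)\ge p_0\}$ is closed for each action $a_0$ and each $p_0>0$. For some $a_0,p_0$, its projection on $x$ is an uncountable compact set. This set carries an atomless probability measure $\nu$. Let $s(x)$ be the least $s$ paired with $x$. This function is lower semicontinuous, hence Borel. Take $x_*\in\operatorname{supp}\nu$.

Say that $s$ *reaches* $x$ if the chain with uniformly random actions, started at $s$, is at $x$ with positive probability at some time $j\ge0$. This relation is Borel, and each state reaches only countably many states.

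Draw $x_1,\dots,x_n$ independently from $\nu$ conditioned on a neighborhood $I$ of $x_*$. By Fubini's theorem, almost surely no $x_j$ is reached from a rational state, or from $x_i$ or $s(x_i)$ with $i\ne j$. Fix such points and put $S_i=\{x_i\}$.

**Validity.** Let $C_i$ be the set of states that reach no $x_j$ with $j\ne i$. It is absorbing under every action and contains $x_i$. Put
$$u_t=\bar Q_t(x_i,2),\qquad v_t=\sup_{C_i}\bar Q_t(\cdot,1).$$
For $t\le i$, induction gives $v_t=0$ and $u_t=1-\rho^{t-i+1/2}$. Thus $u_t<0$ for $t<i$, and $u_i>0$.

For $t\ge i$ we have $v_t\le\gamma u_t$. This holds at $t=i$, and it propagates because
$$v_{t+1}\le\rho\gamma u_t+\alpha\gamma u_t=\gamma u_t\le\gamma u_{t+1}.$$
So action 1 is strictly greedy at $x_i$ before time $i$, and action 2 from time $i$ on. The probes are valid.

**Decoding.** The first form of (3) gives
$$W_T=\sum_{1\le i\le t\le n}X_t(x_i)\,\phi_{it},\qquad\phi_{it}=\alpha\gamma L_n\cdots L_{t+1}P1_{\{x_i\}}.$$
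The function $\phi_{it}$ vanishes at states that do not reach $x_i$. Hence $\tilde G_T=G_T$ at rational states. By continuity, $\tilde G_T$ determines $G_T$, and therefore also
$$W_T(s(x_i),a_0)=\sum_{t\ge i}c_{it}X_t(x_i),\qquad c_{it}=\phi_{it}(s(x_i),a_0).$$

Each $L_t$ has norm at most one and satisfies $L_tQ\ge\rho Q$ for $Q\ge0$. Thus $\alpha\gamma p_0\rho^n\le c_{it}\le1$. The triangular matrix $(c_{it})$ therefore has an inverse bounded independently of $I$. Applying it gives protected vectors that converge almost surely to $(X_t(x_*))_{t\le n}$ as $I$ shrinks. ∎

### A.3 Case (b)

**Measurements with vanishing noise.** For a finitely supported signed measure $\omega$, let $\|\omega\|_*^2=\iint K\,d\omega\,d\omega$. If $\|\omega P_a\|_{\rm TV}/\|\omega\|_*$ were bounded for every $a$, the Riesz representation theorem would make $P$ smoothing. So there are an action $a_0$ and measures $\omega_k$ such that $\|\omega_k\|_*\to0$ and $\nu_k:=\omega_kP_{a_0}$ has total variation one.

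Each $\nu_k$ is atomless. For Lipschitz $f$ we have $P_{a_0}f\in\mathcal H$, so $\nu_kf\to0$. Hence $\nu_k\to0$ weakly.

Let $A=\rho\,\mathrm{Id}+\alpha\gamma P_1$. Since $LP=PA$, the second form of (3) gives
$$W_T=\alpha\gamma PV,\qquad V=\sum_{t=1}^nA^{n-t}(1_{U_t}\tilde X_t).$$
As $\alpha\gamma<\rho$, a Neumann series gives $A^{-j}=\rho^{-j}\mathrm{Id}+B_jP_1$. Here $B_j$ is a bounded signed kernel that preserves continuity. Therefore
$$\rho^{-j}\omega_k\tilde G_T(\cdot,a_0)+\nu_kB_j\tilde G_T(\cdot,1)=\alpha\gamma\,\nu_kA^{-j}V+e_{kj},\tag{4}$$
where $e_{kj}$ is the left side with $G_T$ in place of $\tilde G_T$.

The error $e_{kj}$ does not depend on the probes, and it tends to zero in probability as $k\to\infty$. Indeed, $G_T(\cdot,a_0)$ equals $\sum_t\rho^{T-t}(\alpha\theta h+g_t)(\cdot,a_0)$ plus $P_{a_0}$ applied to a continuous function. The first part is handled by $\|\omega_k\|_*\to0$, and all remaining terms by the weak convergence of $\nu_k$.

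**Localization.** Put $\nu_k^j=\nu_kA^j$ for $|j|\le n$. These measures have bounded variation and tend weakly to zero. Pass to a subsequence along which, weakly,
$$|\nu_k|\to\chi_0,\qquad\sum_{|j|\le n}|\nu_k^j|\to\chi.$$
Then $\chi_0$ is a probability measure and $\chi_0\le\chi$. Let $C=\chi([0,1])$.

Call a set *regular* if it is a finite union of intervals whose boundary in $[0,1]$ is $\chi$-null. For regular $B$, we have $\nu_k^j(B)\to0$, and the two displayed limits hold when evaluated on $B$.

Bisect repeatedly at $\chi$-null points near the midpoint. This gives nested regular closed intervals $I$, shrinking to a point $x_*$, with
$$w:=\chi_0(I)>0,\qquad\chi(I)\le Cw.$$
At each step, at least one half inherits both properties.

The functions $s\mapsto P(I\mid s,a)$ are upper semicontinuous and decrease to zero. By Dini's theorem, $q_I:=\sup_{s,a}P(I\mid s,a)\to0$. This has two consequences for any probes contained in $I$.

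First, they are valid when $I$ is small. The function $\rho^t\bar Q_0+(1-\rho^t)\bar r$ has greedy policy $\pi_t$ with margin at least $1-\sqrt\rho$. Its maximum over actions lies in $[0,1]$ and vanishes outside $I$. By induction, it is within $tq_I$ of $\bar Q_t$.

Second, (3) gives $\|W_t\|_\infty\le2T\Gamma q_I$. Hence, almost surely and uniformly over the probes,
$$\max_{t\le n}\sup_I|\tilde X_t-X_t(x_*)|\to0.\tag{5}$$

**Choice of probes.** Fix $I$. We choose $k_i$ and $S_i$ in the order $i=1,\dots,n$, keeping each $S_i\subset I$ regular with $\chi_0(S_i)\le w/(2n)$.

At step $i$, the set $I'=I\setminus U_{i-1}$ is regular and has $\chi_0(I')\ge w/2$. The positive part of $\nu_k$ therefore satisfies $\nu_k^+(I')\to\chi_0(I')/2\ge w/4$. Choose $k=k_i$ so large that:

- $\nu_k^+(I')>w/5$ and $\sum_j|\nu_k^j|(I)\le2Cw$;
- $|\nu_k^j(U_t)|\le w|I|$ for all $t<i$ and $|j|\le n$;
- $\mathbb P(|e_{k,n-i}|>w|I|)\le|I|$ for both values of $\theta$.

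By approximation, some finite union of intervals in $I'$ has $\nu_k$-measure greater than $w/5$. Since $\nu_k$ is atomless, we can cut it from left to right into $2n$ pieces, each of measure greater than $w/(10n)$. Shrink the pieces slightly to make them regular. One of them has $\chi_0$-measure at most $w/(2n)$, and we take it as $S_i$.

**Decoding.** Take (4) with $k=k_i$ and $j=n-i$, and divide by $\alpha\gamma w$. By (5), the result equals
$$\sum_{t=1}^nc_{it}X_t(x_*),\qquad c_{it}=\nu_{k_i}^{\,i-t}(U_t)/w,$$
up to an error that tends to zero in probability as $I$ shrinks. The coefficients satisfy
$$|c_{it}|\le2C,\qquad|c_{it}|\le|I|\ \ (t<i),\qquad c_{ii}\ge\frac1{10n}-|I|.$$
The matrix is thus a vanishing perturbation of triangular matrices with uniformly bounded inverses. Inverting it gives protected vectors that converge in probability to $(X_t(x_*))_{t\le n}$. ∎

## B Proofs of Lemma 6 and Theorem 8

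*Proof of Lemma 6.* Let $h=r'-r$ and $k=\lceil\ln(\Lambda/(1-\kappa))/\ln(1/\kappa)\rceil$. We may assume $k<T$.

Run $Q'$ with reward $r'$ and noise $g$. Run $Q$ with reward $r$ and noise $y_t=g_t+u_t$, where $u_t=0$ for $t\le T-k$ and $u_t=\alpha h$ for $T-k<t<T$. Define
$$E_t=F(Q'_{t-1})-F(Q_{t-1})+\alpha h\,1_{t\le T-k}.$$
For $t<T$, this equals $Q_t'-Q_t$. Contraction gives
$$\|E_t\|_\infty\le d_t:=\kappa^{(t-T+k)_+}\frac{\alpha\Delta}{1-\kappa}.$$

If $P$ is $\Lambda$-smoothing, induction also gives
$$\|E_t\|_{\mathcal H}\le(\rho+\alpha\gamma)\Lambda d_{t-1}+\alpha\Delta1_{t\le T-k}\le\Lambda d_t,$$
and we set $E=E_T$. In the grid case, let $E$ be the piecewise linear interpolant of $E_T$. Its slopes are at most $2Nd_T$. In both cases, $\|E\|_{\mathcal H}\le\Lambda d_T\le\alpha\Delta$.

Take $u_T=\alpha h+E$, which is a function of $y_1,\dots,y_{T-1}$. Then $Q_T=Q_T'$ on the released states. The two outputs to be compared are therefore the same function of $g$ and of $y$. Proposition 2 bounds the effective number of iterations by $(k-1)+4$, which gives (2). ∎

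**Coordinates for the two environments.** Take $Q_0=0$ and reward $r_{f+\theta h}$, where $h$ is now a scalar function. Let $D_t,M_t$ be the difference and sum of $Q_t(\cdot,1)$ and $Q_t(\cdot,2)$, divided by $\sqrt2$. Define $\xi_t,\zeta_t$ from $g_t$ in the same way. For Gaussian noise, they are independent with covariance $\sigma^2K$.

Since $\max_aQ_t=(M_t+|D_t|)/\sqrt2$,
$$D_t=\rho D_{t-1}+\alpha(f+\theta h)+\xi_t,\qquad M_t=\rho M_{t-1}+\alpha\gamma P(M_{t-1}+|D_{t-1}|)+\zeta_t.$$
Put $b_t=1-\rho^t$ and $Y_t=-\theta h-b_t^{-1}\sum_{u\le t}\rho^{t-u}\xi_u$. Solving the recursions gives
$$D_t=b_t(f-Y_t),\qquad M_T=\sum_{t=1}^{T-1}w_t\,|f-Y_t|+Z,\tag{6}$$
where
$$w_t=\alpha\gamma p\,(\rho+\alpha\gamma p)^{T-1-t}b_t,$$
$$Z=\sum_{t=1}^T(\rho+\alpha\gamma p)^{T-t}\Big[\zeta_t+\alpha\gamma(1-p)\big(M_{t-1}(0)+|D_{t-1}(0)|\big)\Big].$$
In the restart environment, the $w_t$ are linearly independent polynomials in $s$.

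*Proof of Theorem 8.* The upper bound follows from Lemma 6 and $\tau_N\le T$.

For the lower bound, rescale so that $\sigma=1$. Then $\Delta=O(1)$. Take $h=\Delta K(\cdot,0)$ and put
$$n=\lceil\ln N/\ln(1/\kappa)\rceil,\qquad k=\min\{T,\lfloor n-\sqrt n\rfloor\}.$$
Then $k/T_N\to1$, and
$$k^{-1/2}\sum_{t=T-k+1}^T\big(D_t(0)-\rho D_{t-1}(0)-\alpha f(0)\big)\sim\mathcal N(\theta\alpha\Delta\sqrt k,1).$$
We know $D_0=0$ and observe $D_T(0)$. By Lemma 3, it suffices to estimate $Y_t(0)$ within $n^{-3}$ for all $\max(1,T-k)\le t<T$, with probability tending to one.

*The reward.* Define levels $u_j=jn^{-3}$ for $|j|\le n^4$, and let $\eta=n^{-5}$. Assign to each level $R\asymp N/n^{18}$ pairs of adjacent grid points in $[0,n^{-14}]$, with all pairs disjoint. On a pair assigned to $u_j$, set $f=u_j$ at the left point and $f=u_j+\eta$ at the right point. Extend $f$ smoothly. Write $\partial_j\varphi$ for the average increment of a function $\varphi$ over these $R$ pairs.

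*A good event.* Call $t$ *recent* if $\max(1,T-n)\le t<T$. The weights are constants with $w_{t-1}\le\kappa w_t$. Their sum is $O(1)$, and the weights of the nonrecent times sum to $O(1/N)$.

Each $Y_t+\theta h$ is an Ornstein–Uhlenbeck process with variance in $[1,\alpha^{-2}]$. Also, $Y_t(0)-Y_{t'}(0)$ has variance at least one for $t\ne t'$. With probability $1-O(1/n)$, the following hold for all distinct recent $t,t'$:

1. $|Y_t(0)|<n$ and $|Y_t(0)-Y_{t'}(0)|>n^{-3}$.
2. $Y_t(0)$ is farther than $2\eta$ from every level.
3. $|Y_t(s)-Y_t(0)|\le\eta$ for all $s\le n^{-14}$.

Indeed, the separation condition fails with probability $O(n^{-3})$ per pair, and each other condition with probability $O(n^{-2})$ per time. For condition 3, use Markov's inequality and the bound $O(n^{-7})$ on the expected supremum.

*Decoding.* On this event, for recent $t$, the sign of $f-Y_t$ is constant over all points assigned to $u_j$. By (6),
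$$\partial_jM_T/\eta=\sum_{t\text{ recent}}w_t\operatorname{sgn}(u_j-Y_t(0))+e_j.$$
Here $\eta|e_j|$ is at most $|\partial_jZ|+\sum_{t\text{ recent}}w_t|\partial_jY_t|$, plus a term of expectation $O(1/N)$ from the other times.

Increments of a stationary Ornstein–Uhlenbeck process over disjoint intervals are negatively correlated, and each increment here has variance $O(1/N)$. Since $h$ is $O(1)$-Lipschitz, both $\mathbb E|\partial_jY_t|$ and $\mathbb E|\partial_jZ|$ are $O((NR)^{-1/2}+N^{-1})=O(n^9/N)$. Dividing by $\eta$ and summing over levels bounds the expectation of $\max_j|e_j|$ on the good event by $O(n^{18}/N)$. Thus $\max_j|e_j|\le n^{19}/N$ with probability tending to one.

Up to this error, $(\partial_{j+1}M_T-\partial_jM_T)/(2\eta)$ equals $w_t$ if the cell $(u_j,u_{j+1})$ contains a recent $Y_t(0)$, and zero otherwise. No cell contains two such values.

For $t\ge T-k$, the distance from $w_t$ to zero and to every other weight is at least
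$$(1-\kappa)w_t=\Omega(\kappa^{-\sqrt n}/N),$$
which is much larger than $n^{19}/N$. The cell whose value is closest to $w_t$ therefore contains $Y_t(0)$. ∎

## C Proof of Theorem 9

Use (6) with $f=0$ and $h=c$, and rescale so that $\sigma=1$. Then $c=O(T^{-1/2})$.

**Recovering the policies.** Regard $s$ as time. The $\xi_t$ and $\zeta_t$ are independent continuous semimartingales with quadratic variation $2\beta s$. The term $Z$ has zero covariation with $D_T$. Tanaka's formula and (6) give, for almost every $s$,
$$\frac d{ds}\langle M_T,D_T\rangle_s=\sum_{t=1}^{T-1}z_t\,w_t(s)\operatorname{sgn}D_t(s),\qquad z_t=\frac{2\beta}{b_t}\operatorname{Cov}(D_t(0),D_T(0))>0.$$

The covariation is a measurable function of $Q_T$. It is the almost sure limit, under both hypotheses, of sums of products of increments along a suitable sequence of dyadic partitions.

Distinct sign vectors give distinct polynomials on the right side, and these agree at only finitely many points. Almost surely, each $D_t$ is nonzero at $0$, at $1$, and at almost every $s$. So $Q_T$ determines $\operatorname{sgn}D_t$ almost everywhere, and by continuity at both endpoints.

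**The test.** Let $\lambda$ be $\beta/2$ times Lebesgue measure, plus mass $1/2$ at each endpoint. Its total mass is $|\lambda|=1+\beta/2$, and $\int K(x,y)\,\lambda(dy)=1$ for every $x$. Consider
$$S=T^{-1/2}\sum_{t=1}^{T-1}\int\operatorname{sgn}D_t\,d\lambda.$$

Extend $(\xi_t)$ independently to all integer times, and put $O_t=\sum_{u\le t}\rho^{t-u}\xi_u$. This is a stationary, reversible, ergodic Markov chain on $C[0,1]$. Its covariance is $v\rho^{|t-t'|}K(s,s')$, where $v=1/(1-\rho^2)$. We have
$$D_t=(O_t+\theta c)-\rho^t(O_0+\theta c).$$
At each state, the signs of $D_t$ and $O_t+\theta c$ differ with probability $O(\rho^{t/2})$. Replacing one by the other therefore changes $S$ by $o(1)$ in probability.

The theorem of [KV86] states that a centered square-integrable additive functional of a stationary, reversible, ergodic chain satisfies the central limit theorem whenever its asymptotic variance is finite. By the arcsine law, under $\theta=0$ we obtain $S\Rightarrow\mathcal N(0,2\Sigma/\pi)$, where
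$$\Sigma=\sum_{j\in\mathbb Z}\iint\arcsin\big(\rho^{|j|}K(x,y)\big)\,\lambda(dx)\lambda(dy).$$

The variable $\operatorname{sgn}(O_t(s)+c)-\operatorname{sgn}O_t(s)$ has mean $(1+o(1))c\sqrt{2/(\pi v)}$ and variance $O(c)$. By [Geb41], functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves. The covariances at lag $j$ are thus $O(c\rho^{|j|})$.

Under $\theta=1$, the limit law of $S$ is therefore shifted by $(\mu/\alpha)\sqrt{2|\lambda|/(\pi v)}$. Lemma 3 gives the claimed bound with
$$c_\star=\frac{|\lambda|}{\alpha^2v\Sigma}=\frac{\Sigma_1}{\Sigma},\qquad\Sigma_k:=\frac{1+\rho^k}{1-\rho^k}\iint K^k\,d\lambda\,d\lambda.$$

**The constants.** The inequality $\arcsin x\le\pi x/2$ gives $c_\star\ge2/\pi$.

Integrating $\int K(x,y)^k\lambda(dy)\le1/k+(K(x,0)+K(x,1))/2$ gives $\iint K^k\,d\lambda\,d\lambda\le|\lambda|/k+1$. Hence
$$\frac{\Sigma_k}{\Sigma_1}\le\frac{1/k+2/\beta}{k\rho^{k-1}}.$$
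For $\alpha\le10^{-2}$ and $\beta\ge10^3$, these ratios are at most $0.115$, $0.043$ and $0.022$ for $k=3,5,7$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, so on $[0,1]$,
$$\arcsin x\le x+x^3/6+3x^5/40+0.33x^7.$$
This gives $\Sigma/\Sigma_1<1.03$, and so $c_\star>0.97$.

**Without intermediate noise.** Before $g_T$ is added, the iterates under $r$ are zero. Under $r'$ they are constant, with $0\le D_T\le c$ and $0\le M_T\le\gamma c/(1-\gamma)$. Their $\mathcal H$-distance is at most $\Delta/(1-\gamma)=o(\sigma)$, and Proposition 2 gives the last claim. ∎

## D Proof of Proposition 10

Choose a sequence $(s_i,u_i)$ that is dense in $[0,1]\times\mathbb R$, with distinct $s_i$ and $s_1=0$. Run the recursion at these states with $f(s_i)=u_i$. The value $Q_T(s_i,\cdot)$ depends on $f$ only through $u_i$ and $u_1$. Every finite marginal is therefore produced by a polynomial $f$. By Lemma 3, it suffices to recover $(\xi_t+\alpha\theta h)_{t\le T}$ from $(D_T(s_i),M_T(s_i))_{i\ge1}$.

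By (6), this sequence is a continuous function of $(Y_1,\dots,Y_T,Z)\in C[0,1]^{T+1}$, and the function does not depend on $\theta$. We show that it is injective.

The values of $D_T$ determine $Y_T$. By density, the values of $M_T$ determine the continuous function
$$(s,u)\mapsto\sum_{t<T}w_t(s)\,|u-Y_t(s)|+Z(s).$$
At $u=y$, its slope in $u$ jumps by $2\sum_{t<T:\,Y_t(s)=y}w_t(s)$. The $w_t$ are linearly independent polynomials, so their subset sums are distinct for all but finitely many $s$. For those $s$, the jumps identify every $Y_t(s)$. Continuity then determines each $Y_t$, and hence $Z$.

By the Lusin–Souslin theorem, a continuous injection between Polish spaces has a Borel image and a Borel inverse. The recovery is therefore measurable. Finally,
$$\xi_t+\alpha\theta h=\rho b_{t-1}Y_{t-1}-b_tY_t,$$
where $b_0Y_0=0$. ∎
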